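# Secret Exploration: The Minimax Trade-off among Regret, Privacy and Communication Rounds in Federated Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of federated multi-armed bandits in which each agent's messages are differentially private. The result holds simultaneously for all numbers of agents $M$, arms $K$, time slots $T$, communication rounds $R$ and uploading agents $N$, and for all privacy levels $\epsilon\le1$. With full participation and enough rounds, the privacy term is $\min\{\sqrt{KM}/\epsilon,\ M^{3/4}(KT)^{1/4}/\sqrt\epsilon\}$. The second expression can be polynomially smaller than the $K/\epsilon$ lower bound for learners whose arms are visible, and it is attained by exploring in a secret random order. Privacy can also increase the necessary number of rounds nearly exponentially, even where it does not increase the best achievable regret. Our algorithm uploads one bit per participating agent per round. Our lower bound allows arbitrarily long messages, adaptive agents, an adaptive schedule and approximate privacy.

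## I. Introduction

In a federated multi-armed bandit (MAB), several agents face the same arms and pool what they learn. The agents may be stores that test coupons or clinics that compare treatments. Each reward comes from a person, so whatever an agent sends out must protect that person. Synchronization is expensive, so the agents should also speak rarely.

Li and Song [1] asked how these two requirements affect regret. Their elimination algorithm, rescaled to privacy level $\epsilon$, has a privacy term of order $K\sqrt M/\epsilon$. With $R$ rounds and participation rate $p$, their bound grows by a factor $\min\{M,T^{2/R}p^{-3/2}\}$. They give no lower bound, so it is not known from their work which of these losses are necessary.

This paper answers the question: *what is the smallest worst-case regret of any protocol, given the privacy level, the number of rounds and the number of participants?*

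Let $N$ agents upload, and put $m=N/K$. We show that the smallest reward gap that private messages can resolve after $t$ slots is, up to logarithms,

$$
\Delta(t)=\max\left\{\frac1{\sqrt{mt}},\ \min\left\{\frac1{\epsilon\sqrt m\,t},\ \frac1{(m\epsilon^2)^{1/4}\,t^{3/4}}\right\}\right\},\qquad \Delta(0)=\infty. \tag{1}
$$

An agent that hears nothing between times $t$ and $t'$ can play blindly, learn alone, or rely on what was known at time $t$. Accordingly, define

$$
F(t,t')=\min\{t',\ \sqrt{Kt'},\ t'\Delta(t)\},\qquad 
B_R=\min_{0=t_0<t_1\le\dots\le t_{R+1}=T}\ \max_{0\le j\le R}F(t_j,t_{j+1}), \tag{2}
$$

where the $t_j$ are integers. **The minimax regret is $\widetilde\Theta(MB_R)$** (Theorems 1 and 2).

The first two expressions in (1) are the errors of an average and of an average with Laplace noise. The third comes from a different mechanism. An agent receives several arms, samples them in a secret random order and reports only the winner. Changing one person's rewards then perturbs a random arm, which is unlikely to be the winner. The agent can therefore examine many arms at the privacy cost of one.

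To show that nothing better is possible, we prove an information inequality for private messages computed from hidden, adaptive samples (Lemma 2). Its proof first makes many arms good at once, where privacy is most restrictive, and then extrapolates analytically to a single good arm.

We also extend the unlimited-round result to decentralized and hybrid networks. Throughout, regret is worst-case, reward means are the same at all agents, and rounds are scheduled by the server.

## II. Related Work

Private bandits with one learner were studied by Shariff and Sheffet [3], Sajed and Sheffet [4], and Azize and Basu [5]. When the pulled arms are visible, privacy adds order $K/\epsilon$ to the minimax regret, up to logarithms [4], [5]. A recent paper [6] studies one learner whose observer sees every arm except that of the protected person. Our observer sees messages and no arms.

Private federated bandits appear in [1], [2], [7]. Zhou and Chowdhury [8] study contextual bandits under silo-level privacy, which is the notion used here. Huang et al. [9] prove lower bounds when an agent's entire data set is protected. In federated estimation, $t$ samples at one agent are worth $\min\{t,\epsilon^2t^2\}$ non-private samples [20], which accounts for the first two expressions in (1). We know of no earlier appearance of the third.

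Without privacy, Perchet et al. [10] and Gao et al. [11] analyzed batched bandits, and Wang et al. [12] gave communication-efficient distributed algorithms. Karpov and Zhang [13] proved round lower bounds against agents that adapt between rounds. The optimization over grids in (2), and the argument that some grid interval contains no round, follow [10], [11].

Our algorithm uses privacy amplification by sampling [14] and a one-bit frequency oracle in the style of Bassily and Smith [15]. Our lower bound uses the coupling of Karwa and Vadhan [16] and Jayram's inequality [17], which Braverman et al. [18] applied to distributed estimation. It also uses interpolation at squares, as in Špalek's dual polynomial [19]. The new ingredients are Lemmas 1 and 2.

## III. System Model and Problem Formulation

### A. Federated Multi-Armed Bandit Framework

There are $M$ agents, $K\ge2$ arms and $T$ slots. Agent $i$ has a table $X_i\in[0,1]^{T\times K}$, whose row $t$ contains the rewards of the person it serves in slot $t$. All rows of all tables are i.i.d. with unknown mean vector $\mu$. In slot $t$ the agent pulls an arm $a_i(t)$ and observes only that entry of row $t$. With $\mu^*=\max_k\mu_k$, the regret is

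$$
\mathrm{Reg}=MT\mu^*-\mathbb E\sum_{i=1}^M\sum_{t=1}^T\mu_{a_i(t)}.
$$

Agents may use private and shared randomness. They may use their own raw observations when choosing arms.

### B. Communication Structure and Cost

A *round* takes place at the end of a slot. The server asks some agents for messages, broadcasts a reply to all agents, and announces the time of the next round. The time of the first round is set at the start. Several rounds may follow the same slot, and messages are arbitrary finite strings.

An $(R,N)$-protocol uses at most $R\ge0$ rounds and asks at most $N$ distinct agents to upload, where $1\le N\le M$. The server may choose the times and the uploaders adaptively. If the same $N=\lceil pM\rceil$ agents upload in every round, the communication cost in the sense of [1] is $c_1NR$, where $c_1$ is the cost of one link.

### C. Differential Privacy Guarantee

**Definition 1.** A protocol is $(\epsilon,\delta)$-private if, for every agent $i$, every strategy of the other parties, all tables $X_i,X_i'$ that differ in one row, and every event $O$ concerning the other parties' joint view,

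$$
\Pr(O\mid X_i)\le e^\epsilon\Pr(O\mid X_i')+\delta .
$$

That view includes the shared randomness and the messages of agent $i$. It does not include the arms or the private randomness of agent $i$.

This is an end-to-end form of the message privacy in [1]: it accounts for the effect of a reward on later pulls. The centralized algorithm of [1] satisfies it.

We assume $0<\epsilon\le1$ and write

$$\Lambda=\lceil C_0\log(2KMT)\rceil,$$

where $C_0$ is a sufficiently large universal constant. Constants written $C$ or $O(\cdot)$ are universal and do not depend on $C_0$. The notation $\widetilde\Theta$ hides fixed powers of $\Lambda$.

**The goal is to find the least worst-case regret among all private $(R,N)$-protocols.**

## IV. Centralized Federated Multi-Armed Bandits

### A. Secret-Sampling Multi-Armed Bandit Algorithm (SS-MAB)

Let $R'=\min\{R,\lceil\log_2T\rceil\}$ and $B=B_{R'}$. Set $n_0=0$, and let $n_{j+1}$ be the largest integer $n\le T$ with $F(n_j,n)\le B$. Epoch $j$ lasts $4n_j$ slots, and the run stops after slot $T$. An epoch with $n=n_j$ uses

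$$
s=\left\lceil\Lambda^5\max\left\{\frac1m,\frac1{\sqrt{m\epsilon^2n}}\right\}\right\rceil,\quad
\sigma=\sqrt{\frac sn},\quad
\lambda=\min\left\{\frac12,\frac{\epsilon\sqrt{sn}}{4\Lambda}\right\},\quad
\alpha=\frac{\Lambda}{\lambda\sqrt{ms}}. \tag{3}
$$

The epoch is *silent* if $s\ge K$ or $s>n$.

The server keeps a *pool* $A$ of arms to be tested and a *menu* $U$ of arms that agents can fall back on. Initially both equal $[K]$. In a non-silent epoch, shared randomness assigns each agent $i\le N$ an independent uniform $s$-element *probe set* $S_i\subseteq A$. In all other cases $S_i=\emptyset$.

Within an epoch, an agent keeps a set of live arms and a *leader*. It samples through the following subroutine.

> **Phase$(V,\ell,b)$.** In each of $\ell$ slots, privately draw $k$ uniformly from $V$, dead arms included. If $k$ is live, pull it and credit the reward to $k$. Otherwise pull the leader and credit the reward to no arm. At the end, give each live $k\in V$ the score
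> $$Y_k=\frac{|V|}{\ell}\,(\text{credit of }k)+\mathrm{Lap}(b).$$

Each epoch has two sub-phases.

*1) Local exploration.* The agent screens out clearly bad arms, selects the best surviving probe arm, and measures it on fresh samples.

*2) Communication and aggregation.* The agent sends one bit about the selected arm and its value. The server estimates the means of the arms that are selected often.

**Algorithm 1 (one epoch of SS-MAB).**

*At each agent $i$, with no private state retained from earlier epochs:*

1. **Screen.** Put $W=U\cup S_i$, $v=|W|$ and $J=\max\{0,\lfloor\log_4(n/v)\rfloor\}$. All arms of $W$ start live, and the first of them is the leader. For $l=1,\dots,J$:
   - run Phase$(W,v2^{J+l},2^{-l})$;
   - make the top-scoring arm the leader;
   - kill all arms whose scores are more than $2\Lambda2^{-l}$ below the leader's.
2. **Select.** If $S_i\neq\emptyset$, run Phase$(S_i,n,\sigma)$. Let $\hat k$ be the top-scoring live arm of $S_i$.
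3. **Measure.** If $\hat k$ exists, pull it $n$ times. Round the average randomly, without bias, to an adjacent point $g$ of the grid $\Lambda\sigma\mathbb Z$, and set $Z_i=(\hat k,g)$. Otherwise set $Z_i=\bot$. Pull the leader in all remaining slots.
4. **Upload.** Let $c_i(k,g)$ be independent uniform shared signs, and put $c_i(\bot)=0$. If $S_i\ne\emptyset$, send a random bit $y_i\in\{\pm1\}$ with conditional mean $\lambda c_i(Z_i)$.

*At the server:*

5. **Decode.** In a silent epoch, keep $A=U=[K]$ and stop here. Otherwise compute, for $k\in A$,
$$\hat p(k,g)=\frac{|A|}{Ns\lambda}\sum_{i\le N}\mathbf 1\{k\in S_i\}\,y_i\,c_i(k,g).$$
Replace entries that are at most $2\alpha$ by zero. Call $k$ *certified* if $\sum_g\hat p(k,g)\ge1/4$, and in that case put $\hat\mu_k=\sum_gg\,\hat p(k,g)\big/\sum_g\hat p(k,g)$.
6. **Update.**
   - If $s\ge2$, keep $A=[K]$. Let $U$ consist of $\Lambda s$ independent uniform arms, together with the certified arm of largest $\hat\mu_k$ if there is one.
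   - If $s=1$, set $U=\emptyset$. Let $A$ consist of the certified arms whose estimates are within $2\Lambda^4\Delta(n)$ of the largest. If no arm is certified, leave $A$ unchanged.

**Theorem 1 (Performance of SS-MAB).** *For all $M,N,K,T,R$ and $\epsilon\in(0,1]$, SS-MAB*

- *is $(\epsilon,0)$-private;*
- *uses at most $R$ rounds, at times fixed in advance, in which $N$ agents upload one bit each;*
- *has regret $O(\Lambda^9MB_R)$ on every instance.*

*Proof outline.* Privacy rests on the following stability property.

**Lemma 1.** *In a non-silent epoch, changing one row of an uploader's table changes the law of $Z_i$ by at most $\Lambda/\sqrt{sn}$ in total variation.*

This bound improves as $s$ grows, although each probe arm receives fewer samples. A larger probe set therefore permits a larger bias $\lambda$, and it also increases the number $ms$ of agents who test each arm. The cost is a coarser local resolution $\sqrt{s/n}$. The choice of $s$ in (3) balances these effects and gives resolution $\widetilde O(\Delta(n))$. Appendix B contains the full proof.

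### B. Lower Bound

**Theorem 2 (Optimality).** *Let $\epsilon\in(0,1]$ and $0\le\delta\le1/(NT\Lambda^4)$. For every $(\epsilon,\delta)$-private $(R,N)$-protocol, there is a Bernoulli instance on which*

$$\mathrm{Reg}\ \ge\ \frac{MB_R}{8\Lambda^4}.$$

*Proof outline.* Write $h^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$. The main step bounds the total information that one agent can release about the location of a good arm.

**Lemma 2.** *Let an $(\epsilon,\delta)$-private agent interact for $t$ slots with an arbitrary fixed strategy of the other parties. Let $P_0$ be the law of their view when all of the agent's arms are $\mathrm{Bernoulli}(1/2)$. Let $P_k$ be that law when arm $k$ instead has mean $1/2+\gamma$, where $0<\gamma\le1/4$. With $u=t\gamma^2$,*

$$
\sum_{k=1}^Kh^2(P_k,P_0)\le\min\Big\{2u,\ \ C\Lambda^3\epsilon^2t\,u(1+u)+CK\Lambda\,(2^{-\Lambda}+t\delta)\Big\}. \tag{4}
$$

*The first bound needs no privacy and also holds if the view includes the agent's history.*

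To locate the good arm, the $N$ uploaders must together release information of order $K$. Setting (4) equal to $K/N$ and solving for $\gamma$ gives (1). Among $R+1$ disjoint time intervals, one must contain no round, and this gives (2). Appendices C and D contain the full proofs.

**Remark 1.** Applying group privacy to each arm separately gives only $O(K\epsilon^2tu)$ in (4). Lemma 2 replaces the factor $K$ by $1+u$, which is roughly the number of arms that the agent has time to resolve.

### C. Performance Analysis

*1) Privacy-regret trade-off.* Define

$$B_\infty=\max\{1,F(T,T)\}.$$

By Fact 3, $B_\infty\le B_R\le2B_\infty$ once $R\ge\lceil\log_2T\rceil$. Substituting (1) gives the following.

**Corollary 1.** *If $N=M$ and $R\ge\lceil\log_2T\rceil$, the minimax regret is*

$$
\widetilde\Theta\left(\min\left\{MT,\ M\sqrt{KT},\ M+\sqrt{KMT}+\min\Big\{\frac{\sqrt{KM}}{\epsilon},\frac{M^{3/4}(KT)^{1/4}}{\sqrt\epsilon}\Big\}\right\}\right).
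$$

The privacy term is smaller than that of [1] by a factor of at least $\sqrt K$, up to logarithms.

To see the value of hiding the arms, take $M=K\le T$ and $\epsilon=(KT)^{-1/2}$. The visible-arm lower bound $K/\epsilon$ then equals $M\sqrt{KT}$, the regret of agents who never communicate. SS-MAB improves on both by a factor $K^{1/4}$, up to logarithms.

*2) Communication-regret trade-off.* Each expression in (1) gives a different return on additional rounds.

**Corollary 2.** *The following hold up to universal constant factors, for all $R\ge0$.*

| Regime | $B_R$ |
|---|---|
| (a) $\epsilon=1$ and $T\ge KN$ | $\sqrt{KT/N}\;N^{2^{-R-1}}$ |
| (b) $\frac1{NK}\le\epsilon^2T\le\min\{\frac NK,\frac KN\}$ and $T\ge K^2$ | $\sqrt{KT}\,(NK\epsilon^2T)^{-\frac{1-q}{4-2q}}$, where $q=(3/4)^R$ |
| (c) $K=2\le N$ and $\frac1{NT}\le\epsilon^2\le\min\{\frac1N,\frac1T\}$ | $\dfrac{(N\epsilon^2T)^{1/(R+2)}}{\epsilon\sqrt N}$ |

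The calculation is in Appendix E.

For example, let $K=2$ and $T=2M=2N$. With enough rounds, the regret per agent is polylogarithmic both at $\epsilon=1$ and at $\epsilon=T^{-1/2}$. At $\epsilon=1$, $O(\log\log T)$ rounds achieve this. At $\epsilon=T^{-1/2}$, the necessary and sufficient number is $\Theta(\log T/\log\log T)$. Here the entire cost of privacy is paid in rounds.

Finally, reducing $N$ from $M$ to $\lceil pM\rceil$ multiplies $\Delta$, and hence $B_R$, by at most $p^{-1/2}$.

## V. Decentralized and Hybrid Federated Multi-Armed Bandits

Suppose that the agents form a connected graph of diameter $d_G$, and that a message crosses one edge per slot. In the hybrid structure of [1], we regard the server as an additional vertex without data. Definition 1 applies to all messages that an agent sends.

**Corollary 3.** *Evaluate $B_\infty$ at $N=M$. On every such network,*

- *some $(\epsilon,0)$-private protocol has regret $O(\Lambda^9MB_\infty+\Lambda Md_G)$;*
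- *every $(\epsilon,0)$-private protocol has worst-case regret $\Omega(MB_\infty/\Lambda^4)$.*

*Proof.* Run SS-MAB with $R=\lceil\log_2T\rceil$. After each epoch, flood the bits through the network and let every agent perform the server's computation. Relaying received bits does not affect privacy. Each flood takes $d_G$ slots and costs at most $Md_G$ regret.

Conversely, a server with unlimited rounds can relay all messages of any network protocol, so Theorem 2 applies. ∎

Thus the topology affects the minimax regret by at most logarithmic factors whenever $d_G\le B_\infty$.

## VI. Conclusion

Formulas (1) and (2) give the minimax regret of private federated bandits for every budget of rounds and participants. Optimal protocols can gain polynomially from keeping their exploration secret, and privacy can be costly in rounds even where it is free in regret. The logarithmic factors are not optimized. Gap-dependent rates, heterogeneous rewards and rounds triggered by the agents are outside the scope of these theorems.

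## Appendix

### A. Useful Facts

**Fact 1 (Concentration).** Consider a sum of independent terms, each at most $b$ in absolute value, with total variance at most $b^2$. An independent $\mathrm{Lap}(b)$ variable may be added. The result is within $\Lambda b$ of its mean except with probability

$$\zeta:=3e^{-\Lambda/4}\le(2KMT)^{-20}.$$

This follows from Bernstein's inequality and the Laplace tail, each applied at $\Lambda b/2$.

**Fact 2 (Jayram [17]).** Let $\Pi_I$, for $I\subseteq[M]$, be probability densities satisfying $\Pi_I\Pi_{I'}=\Pi_{I\cup I'}\Pi_\emptyset$ whenever $I,I'$ are disjoint. Then

$$h^2(\Pi_{[M]},\Pi_\emptyset)\le4\sum_ih^2(\Pi_{\{i\}},\Pi_\emptyset).$$

*Proof.* For disjoint sets, $h(\Pi_{I\cup I'},\Pi_\emptyset)=h(\Pi_I,\Pi_{I'})$. Any $n$ vectors satisfy $\sum_{j<l}\|v_j-v_l\|^2\le n\sum_j\|v_j\|^2$. Apply this to $v_j=\sqrt{\Pi_{I_j}}-\sqrt{\Pi_\emptyset}$, for an even number $n$ of disjoint sets $I_j$.

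A random perfect matching contains each pair with probability $1/(n-1)$. Hence the sets can be merged in pairs so that $\sum_jh^2(\Pi_{I_j},\Pi_\emptyset)$ grows by a factor of at most $n/(n-1)$. Start from the singletons, padded with empty sets to a power of two, and iterate. The total factor is below $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

**Fact 3 (The grid).**

1. $B_R\ge B_\infty$ for all $R$, and $B_R\le2B_\infty$ if $R\ge\lceil\log_2T\rceil$.
2. If $B_R>1$, there are integers $0=t_0<t_1\le\dots\le t_{R+1}\le T$ with $F(t_j,t_{j+1})\ge B_R/2$ for every $j$.

*Proof.* The function $\Delta(t)$ is nonincreasing, and $t\Delta(t)$ is nondecreasing for $t>0$. Every grid has $F(0,t_1)\ge1$ and $F(t_R,T)\ge F(T,T)$. The grid $t_j=\min\{2^{j-1},T\}$ has value at most $2B_\infty$. This proves part 1.

For part 2, let $t_{j+1}$ be the least integer $t'\in[\max\{t_j,1\},T]$ with $F(t_j,t')\ge B_R/2$. Suppose that no such integer exists at some step $j\le R$. No earlier step repeated a value, since that value could be repeated forever. Each earlier step therefore either goes from $0$ to $1$, with cost $1<B_R$, or satisfies

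$$F(t_i,t_{i+1})\le2F(t_i,t_{i+1}-1)<B_R.$$

Also $F(T,T)\le F(t_j,T)<B_R/2$. Completing the grid with copies of $T$ gives a value below $B_R$, a contradiction. ∎

### B. Proof of Lemma 1 and Theorem 1

**Step 1: The schedule.** The function $F$ is nonincreasing in its first argument and nondecreasing in its second. By induction, $(n_j)$ is nondecreasing and dominates an optimal grid, so it reaches $T$ within $R'+1$ steps. It is strictly increasing until then, since a repeated value would persist. Thus there are at most $R'$ rounds.

For the epochs that occur, the maximality of $n_1$ gives

$$
\min\{n_1,\sqrt{Kn_1}\}\le B,\qquad n_{j+1}\Delta(n_j)\le B\quad(j\ge1). \tag{5}
$$

Fact 3 gives $B\le2B_R$.

The parameter $s$ is nonincreasing across epochs. Hence $A=[K]$ whenever $s\ge2$. Once $U=\emptyset$, all later epochs have $s=1$. In those epochs an agent with $S_i=\emptyset$ has $W=\emptyset$; such an agent skips Steps 1–4 of Algorithm 1 and pulls any arm of $A$ throughout.

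**Step 2: Proof of Lemma 1.** Fix $U$, $S_i$ and the changed row $\tau$. A row in the measurement stage moves the average by at most $1/n$. It therefore changes the rounding law by at most $1/(n\Lambda\sigma)\le1/\sqrt{sn}$. A row in the final, unused slots has no effect.

Suppose that $\tau$ lies in a call Phase$(V,\ell,b)$, and put $\epsilon'=|V|/(\ell b)$. This equals $2^{-J}$ in screening and $\sigma$ in selection, so $\epsilon'\le1$. Compare each of the two tables with a reference table in which row $\tau$ is zero.

Let $\omega$ contain all private randomness except the draw in slot $\tau$. The reference report is a function $\Phi(\omega)$. If the draw in slot $\tau$ is $k$, the actual report is obtained from $\Phi$ by shifting one coordinate $\xi$ of $\omega$ by a fixed amount of at most $|V|/\ell$. This coordinate is the Laplace noise of arm $k$ in that phase. The shift is a change of measure with density $r(\xi)$, where $\mathbb Er=1$ and

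$$|r-1|\le e^{\epsilon'}-1\le2\epsilon'.$$

Call $k$ *prominent* if it has the top score in this phase or in a later phase of the epoch. Let $\Phi_k(\omega)$ be the report when $k$ is killed just before this phase's scores are compared. If that leaves no live arm, put $\Phi_k=\bot$. Then $\Phi_k$ does not depend on $\xi$.

Moreover, $\Phi=\Phi_k$ unless $k$ is prominent. Indeed, slots drawn for $k$ are never credited to another arm, and every decision about another arm depends only on its own score and the top score. For any event $O$, it follows that

$$
\big|\mathbb E[(r-1)\mathbf 1_O(\Phi)]\big|
=\big|\mathbb E[(r-1)(\mathbf 1_O(\Phi)-\mathbf 1_O(\Phi_k))]\big|
\le2\epsilon'\Pr(k\text{ is prominent}).
$$

All these probabilities refer to the same reference run. Average over the uniform draw $k\in V$, and apply the triangle inequality to the two tables.

For a screening row, at most $J+1$ arms are prominent. Since $v2^J>\sqrt{vn}/2$ and $v\ge s$, the distance is at most

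$$\frac{4(J+1)}{v2^J}\le\frac{8(J+1)}{\sqrt{vn}}\le\frac\Lambda{\sqrt{sn}}.$$

For a selection row, at most one arm is prominent, and the distance is at most $4\sigma/s=4/\sqrt{sn}$. This proves Lemma 1.

**Step 3: Privacy.** Fix the shared randomness and all broadcasts. Each value of $y_i$ has probability at least $1/4$. By Lemma 1, changing one row changes that probability by at most $\lambda\Lambda/\sqrt{sn}\le\epsilon/4$. The likelihood ratio is therefore at most $e^\epsilon$.

Epochs use disjoint rows and fresh private randomness. Thus only one factor in the probability of a transcript changes, and the protocol is $(\epsilon,0)$-private.

**Step 4: Local regret.** Fact 1 applies to screening scores with $b=2^{-l}$, because the credit weight is $2^{-J-l}\le4^{-l}$. It applies to selection scores and to the measured average with $b=\sigma$.

Assume these estimates are accurate. The best arm of $W$, with mean $\mu_W$, then stays live. After screening phase $l$, all live arms have means within $4\Lambda2^{-l}$ of $\mu_W$. This also holds trivially for $l=0$.

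Relative to $\mu_W$, each screening phase costs at most $8\Lambda v2^J\le8\Lambda\sqrt{vn}$. Each later slot costs at most $8\Lambda\sqrt{v/n}$. Screening takes at most $2n$ slots, so all stages fit in the epoch. The agent's regret in the epoch is therefore at most

$$
\min\big\{4n,\ \ O(\Lambda^2\sqrt{vn})+4n(\mu^*-\mu_W)\big\}. \tag{6}
$$

**Step 5: Decoding.** Consider a non-silent epoch and condition on the past. For $k\in A$, put

$$p(k,g)=\Pr(Z_i=(k,g)\mid k\in S_i),\qquad p(k)=\sum_gp(k,g).$$

From (3),

$$
\alpha\le4\Lambda^2\max\Big\{\frac1{\sqrt{ms}},\frac1{\epsilon s\sqrt{mn}}\Big\}\le\frac4{\sqrt\Lambda}\le\frac1{100}. \tag{7}
$$

The signs $c_i$ are independent of $(S_i,Z_i)$, so $\hat p(k,g)$ is unbiased before thresholding. Its variance is at most $1/(ms\lambda^2)=(\alpha/\Lambda)^2$. Each summand is at most $1/(ms\lambda)\le\alpha/\Lambda$ in absolute value. By Fact 1, we may assume that $|\hat p-p|\le\alpha$ at every entry.

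Put $w=\Lambda\sigma$. At most four grid points satisfy $|g-\mu_k|<2w$. The other points have total mass at most $\zeta$. Since $\alpha\ge N^{-1/2}$ and $w\ge T^{-1/2}$, we have $\zeta\le\alpha$ and $(1+w)\zeta\le w\alpha$.

Thresholding therefore removes all far points and leaves an error of at most $3\alpha$ at each near point. Consequently

$$\Big|\sum_g\hat p(k,g)-p(k)\Big|\le13\alpha,$$

and every arm with $p(k)\ge1/2$ is certified.

Fresh measurement samples and unbiased rounding give $\sum_gp(k,g)(g-\mu_k)=0$. Hence $|\sum_g\hat p(k,g)(g-\mu_k)|\le25w\alpha$. By (7), every certified arm satisfies

$$
|\hat\mu_k-\mu_k|\le100w\alpha\le400\Lambda^3\max\Big\{\frac1{\sqrt{mn}},\frac1{\epsilon n\sqrt{ms}}\Big\}\le\Lambda^4\Delta(n). \tag{8}
$$

The last inequality uses $s\ge\max\{1,(m\epsilon^2n)^{-1/2}\}$.

**Step 6: Regret of the next epoch.** Let $n=n_j$ and $n'=n_{j+1}$, and let $s,\sigma$ be the parameters of epoch $j$. With $x=(m\epsilon^2n)^{-1/2}$, formula (1) reads

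$$
n\Delta(n)^2=\max\{1/m,\ \min\{x^2,x\}\}. \tag{9}
$$

If $s\ge2$, then $\max\{1/m,x\}>\Lambda^{-5}$ and $s\le2\Lambda^5\max\{1/m,x\}$. By (9), $s\le2\Lambda^{10}n\Delta(n)^2$. Equivalently,

$$
\sigma\le\sqrt2\,\Lambda^5\Delta(n)\qquad(s\ge2). \tag{10}
$$

Fix a best arm $k^*$. We maintain the invariant $k^*\in A$ and distinguish three cases.

*Epoch $j$ is silent.* Then $s\ge2$ and $s\ge\min\{K,n\}$. The next menu is $[K]$. By (6) and (10), the next epoch costs each agent

$$O(\Lambda^2\min\{n',\sqrt{Kn'}\})=O(\Lambda^2n'\sigma)=O(\Lambda^7n'\Delta(n)).$$

*Epoch $j$ is not silent and $s\ge2$.* Call an arm good if its gap is at most $2\Lambda\sigma$. If there are at least $K/(4s)$ good arms, the random part of the new menu contains one, except with probability $e^{-\Lambda/4}$.

Otherwise, a probe set containing $k^*$ contains another good arm with probability at most $1/4$. If it contains none and the scores are accurate, $k^*$ is selected. Thus $p(k^*)\ge1/2$ and $k^*$ is certified. By (8), the top certified arm has gap at most $2\Lambda^4\Delta(n)$.

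In both subcases the new menu contains an arm of gap $O(\Lambda^6\Delta(n))$. The next epoch has $v\le3\Lambda s$, so $\sqrt{vn'}\le\sqrt{3\Lambda}\,n'\sigma$. By (6) and (10), it costs each agent $O(\Lambda^8n'\Delta(n))$.

*Epoch $j$ has $s=1$.* An agent assigned $k^*$ selects it whenever its scores are accurate, so $k^*$ is certified. By (8), $k^*$ stays in $A$, and every arm of the new pool has gap at most $4\Lambda^4\Delta(n)$. In the next epoch, agents pull only arms of that pool. The cost is $O(\Lambda^4n'\Delta(n))$ per agent.

**Step 7: Summation.** By (5) and (6), the first epoch costs each agent $O(\Lambda^2B)$. By Step 6 and (5), each later epoch costs $O(\Lambda^8B)$. There are at most $\Lambda$ epochs.

The argument assumed at most $(2KMT)^5$ events, each of conditional failure probability at most $\zeta$. Failures thus contribute $O(1)$ to the regret. The total is $O(\Lambda^9MB_R)$. ∎

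### C. Proof of Lemma 2

Let $T_k$ be the number of pulls of arm $k$. The chain rule gives

$$\mathrm{KL}(P_0\|P_k)\le-\tfrac12\log(1-4\gamma^2)\,\mathbb E_0T_k\le4\gamma^2\,\mathbb E_0T_k.$$

Since $h^2\le\mathrm{KL}/2$ and $\sum_kT_k=t$, the first bound follows.

Put $x=2\epsilon t\gamma$, so that $x^2=4\epsilon^2tu$. If $x>1$, the first bound implies the second. Assume from now on that $x\le1$.

For $\theta\in\{0,1\}^K$, let $P_\theta$ be the law of the view when arm $k$ has mean $1/2+\gamma\theta_k$. Let $L_k$ be the product, over the pulls of arm $k$, of $1+2\gamma$ for each reward $1$ and $1-2\gamma$ for each reward $0$. Then

$$
f_\theta:=\frac{dP_\theta}{dP_0}=\mathbb E_0\Big[\prod_kL_k^{\theta_k}\ \Big|\ \text{view}\Big]. \tag{11}
$$

**Step 1: Privacy controls all $\theta$ equally.** The agent reads one entry per row, so only the marginals of a row affect $P_\theta$. We may therefore generate a row from one uniform variable $\xi\in[0,1]$, with entries $\mathbf 1\{\xi\le1/2+\gamma\theta_k\}$. Rows under $\theta$ and under $0$ then differ with probability at most $\gamma$, however many arms are perturbed.

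Fix an event $O$. As a function of one row, its conditional probability has maximum at most $e^\epsilon$ times its minimum, plus $\delta$. Switching the law of that row therefore changes the probability of $O$ from $P$ to at most $(1+2\epsilon\gamma)P+\gamma\delta$. Switching all $t$ rows gives

$$P_\theta(O)\le e^xP_0(O)+t\delta,$$

and the same holds with $P_\theta$ and $P_0$ exchanged.

Let $\bar f_\theta$ be $f_\theta$ clipped to $[e^{-x},e^x]$. Applying the two inequalities to the events where clipping occurs gives

$$
|\bar f_\theta-1|\le2x,\qquad \mathbb E_0|f_\theta-\bar f_\theta|\le2t\delta. \tag{12}
$$

**Step 2: Many good arms.** Let the $\theta_k$ be i.i.d. $\mathrm{Bernoulli}(\rho)$, where $0<\rho\le1/2$. For each view, define

$$I_k(\rho)=\mathbb E_\theta[f_\theta\mid\theta_k=1]-\mathbb E_\theta[f_\theta\mid\theta_k=0].$$

Define $\bar I_k(\rho)$ in the same way from $\bar f_\theta$.

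The functions $(\theta_k-\rho)/\sqrt{\rho(1-\rho)}$ are orthonormal. The corresponding coefficients of $\bar f_\theta-1$ are $\sqrt{\rho(1-\rho)}\,\bar I_k(\rho)$. Bessel's inequality and (12) give

$$
\sum_k\bar I_k(\rho)^2\le\frac{8x^2}{\rho}\ \text{ for every view},\qquad 
\mathbb E_0|I_k(\rho)-\bar I_k(\rho)|\le4t\delta. \tag{13}
$$

**Step 3: An analytic bound.** By (11), $I_k$ extends to a polynomial in a complex variable:

$$
I_k(z)=\mathbb E_0\Big[(L_k-1)\prod_{l\ne k}\big(1+z(L_l-1)\big)\ \Big|\ \text{view}\Big],\qquad I_k(0)=\frac{dP_k}{dP_0}-1 .
$$

Put $r=1/(128(1+u))$. We claim that

$$
\mathbb E_0|I_k(z)|\le2e\qquad\text{whenever }|z|\le r. \tag{14}
$$

Let $\beta=16r$ and $\kappa=(\beta+\operatorname{Re}z)/(1+\beta)\in[0,1/2]$. Define

$$\varphi(L)=(1-\kappa)L^{-\beta}+\kappa L.$$

Write $y=L-1>-1$. We use $L^{-\beta}\ge1-\beta\log L$ and $y-\log(1+y)\ge\frac14\min\{y^2,|y|\}$. They give

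$$
\varphi(L)\ge1+y\operatorname{Re}z+(1-\kappa)\beta\big(y-\log(1+y)\big)\ge1+y\operatorname{Re}z+2r\min\{y^2,|y|\}.
$$

On the other hand, the triangle inequality and $\sqrt{1+a}\le1+a/2$ give

$$|1+zy|\le1+y\operatorname{Re}z+\min\{r^2y^2/2,\ 2r|y|\}.$$

Thus $|1+z(L-1)|\le\varphi(L)$ for all $L>0$.

Now follow the process $(L_k+1)\prod_{l\neq k}\varphi(L_l)$ under $P_0$, one pull at a time. It starts at $2$. Each pull multiplies one likelihood ratio by a fresh variable $Y$ that is uniform on $\{1\pm2\gamma\}$. We have $\mathbb EY=1$ and, by Jensen's inequality,

$$\mathbb EY^{-\beta}\le(1-4\gamma^2)^{-\beta}\le e^{8\beta\gamma^2}.$$

Whichever arm is pulled, the conditional expectation of the process grows by a factor of at most $e^{8\beta\gamma^2}$. Its final expectation is at most $2e^{8\beta u}\le2e$. This proves (14).

**Step 4: Extrapolation to one good arm.** Put $\rho_j=j^2r/(2\Lambda^2)$ for $j=1,\dots,\Lambda$. Every polynomial $Q$ of degree less than $\Lambda$ satisfies

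$$
Q(0)=\sum_{j=1}^\Lambda d_jQ(\rho_j),\qquad d_j=2(-1)^{j+1}\binom{2\Lambda}{\Lambda+j}\Big/\binom{2\Lambda}{\Lambda},\qquad|d_j|\le2. \tag{15}
$$

Indeed, $j\mapsto Q(j^2r/(2\Lambda^2))$ is an even polynomial of degree less than $2\Lambda$, so its central difference of order $2\Lambda$ vanishes.

By Cauchy's formula and (14), the coefficient of $z^n$ in $I_k$ has $L^1(P_0)$ norm at most $2e\,r^{-n}$. At each $\rho_j\le r/2$, the terms of degree at least $\Lambda$ therefore have total norm at most $4e2^{-\Lambda}$.

Apply (15) to the remaining terms and use (13). We obtain $I_k(0)=G_k+E_k$, where

$$
G_k=\sum_jd_j\bar I_k(\rho_j),\qquad \mathbb E_0|E_k|\le2\Lambda(4e2^{-\Lambda}+4t\delta).
$$

By the triangle inequality in $\ell_2$ and (13), every view satisfies

$$
\sum_kG_k^2\le\Big(\sum_{j=1}^\Lambda\frac{8x\Lambda}{j\sqrt r}\Big)^2\le\frac{256x^2\Lambda^3}{r}\le C\Lambda^3\epsilon^2t\,u(1+u).
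$$

Finally, $(\sqrt f-1)^2\le\min\{(f-1)^2,|f-1|\}$ for $f\ge0$. If $f-1=G+E$, this minimum is at most $4G^2+2|E|$. Take expectations and sum over $k$ to obtain (4). ∎

### D. Proof of Theorem 2

Call the instance in which all arms are $\mathrm{Bernoulli}(1/2)$ the *null instance*. For integers $0\le t\le t'\le T$ with $t'\ge1$, let $E$ be the event that no round follows any of the slots $t+1,\dots,t'-1$.

**Claim.** *If $E$ has probability $q\ge1/\Lambda$ on the null instance, then some Bernoulli instance has regret at least $q^2MF(t,t')/(4\Lambda^2)$.*

**Step 1: The alternatives.** Put

$$\gamma=\frac q{\Lambda^2}\cdot\frac{F(t,t')}{t'}=\frac q{\Lambda^2}\min\{1,\sqrt{K/t'},\Delta(t)\}\le\frac14.$$

Instance $k$ raises the mean of arm $k$ by $\gamma$.

Cancel all rounds that follow slots later than $t$, and define the agents' behavior arbitrarily after a cancelled round. The event $E$ is determined by the remaining transcript. On $E$, the pulls up to slot $t'$ are unchanged.

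Fix an agent $i$. Let $\mathcal V$ consist of the shared and server randomness, the transcript, and the history of agent $i$ up to slot $t'$. Let $\Pi^k_I$ be the law of $\mathcal V$ when the agents in $I$ face instance $k$ and all others face the null instance. Write $\Pi$ for the law when $I=\emptyset$.

Given the shared and server randomness, the probability of $\mathcal V$ is a product with one factor per agent. Each factor depends only on that agent's instance. Fact 2 therefore gives

$$
h^2(\Pi^k_{[M]},\Pi)\le4\sum_{l=1}^Mh^2(\Pi^k_{\{l\}},\Pi). \tag{16}
$$

**Step 2: Information available to agent $i$.** By the first bound of Lemma 2, the term $l=i$, averaged over $k$, is at most $2t'\gamma^2/K\le2q^2/\Lambda^4$.

For $l\ne i$, let $Q_l$ be the event that agent $l$ is asked to upload by time $t$. Until the first such request, the other parties have received nothing from agent $l$. Thus $Q_l$ is determined by their own data and randomness, and conditioning on $Q_l$ gives another admissible strategy against agent $l$. Outside $Q_l$, the laws $\Pi^k_{\{l\}}$ and $\Pi$ agree.

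It follows that $\sum_kh^2(\Pi^k_{\{l\}},\Pi)$ is at most $\Pi(Q_l)$ times the bound in (4). Also $\sum_l\Pi(Q_l)\le N$.

If $t=0$, these terms vanish. Otherwise put $u=t\gamma^2$ and $x=(m\epsilon^2t)^{-1/2}$. Their total, averaged over $k$, is at most

$$
\min\big\{2mu,\ \ C\Lambda^3x^{-2}(u+u^2)+CN\Lambda(2^{-\Lambda}+T\delta)\big\}. \tag{17}
$$

By (9),

$$u\le q^2\Lambda^{-4}\max\{1/m,\ \min\{x^2,x\}\}.$$

If the maximum equals $1/m$, the first entry of (17) is at most $2q^2/\Lambda^4$. Otherwise $x^{-2}(u+u^2)\le2q^2/\Lambda^4$. The assumption on $\delta$ also gives

$$N\Lambda(2^{-\Lambda}+T\delta)\le2\Lambda^{-3}\le2q^2/\Lambda.$$

In both cases, (16) yields

$$\frac1K\sum_kh^2(\Pi^k_{[M]},\Pi)\le\frac{Cq^2}\Lambda\le\frac{q^2}{32}.$$

Total variation is at most $\sqrt2\,h$, so its average over $k$ is at most $q/4$.

**Step 3: From information to regret.** For every slot $\tau\le t'$,

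$$
\frac1K\sum_k\Pi^k_{[M]}\big(E\cap\{a_i(\tau)\ne k\}\big)\ge q\Big(1-\frac1K\Big)-\frac q4\ge\frac q4 .
$$

Sum over all agents $i$ and all slots $\tau\le t'$. The regret, averaged over the $K$ instances, is at least $Mt'\gamma q/4$. This proves the claim.

**Step 4: Choosing the interval.** For $(t,t')=(0,1)$ and for $(t,t')=(T,T)$, the event $E$ is certain. The claim then gives regret at least $MB_\infty/(4\Lambda^2)$. By Fact 3, this proves the theorem if $B_R=1$ or $R\ge\lceil\log_2T\rceil$.

Otherwise take the sequence from part 2 of Fact 3. The $R+1$ open intervals $(t_j,t_{j+1})$ are disjoint, so every run leaves one of them without a round. For some $j$, this happens with null probability $q\ge1/(R+1)\ge1/\Lambda$. Since $F(t_j,t_{j+1})\ge B_R/2$, the claim gives regret at least $MB_R/(8\Lambda^4)$. ∎

### E. Proof of Corollary 2

The inequality $F(t,t')\le B$ holds exactly when $t'\le\max\{B,B^2/K,B/\Delta(t)\}$. For $B\ge1$, consider the real-valued recursion

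$$\tau_1=\max\{B,B^2/K\},\qquad\tau_{j+1}=\max\{\tau_1,\ B/\Delta(\tau_j)\}.$$

It dominates the integer recursion with budget $B$. It is dominated by the integer recursion with budget $2B$, because $\lfloor2y\rfloor\ge y$ for $y\ge1$. Hence $B_R$ is within a factor $2$ of the least $B\ge1$ with $\tau_{R+1}\ge T$.

**(a)** Here $\Delta(t)=(mt)^{-1/2}$. The stated value of $B$ is at least $K$, so $\tau_1=B^2/K$. The recursion gives $\tau_{R+1}=B^2m\,N^{-2^{-R}}$. Setting this equal to $T$ gives the formula.

**(b)** For $t\le T$, we have $\Delta(t)=(m\epsilon^2)^{-1/4}t^{-3/4}$. The stated value satisfies $B\ge\sqrt T\ge K$ and $N\epsilon^2B^2\ge1$. The recursion has the fixed point $\tau^*=B^4m\epsilon^2$, and

$$\frac{\tau_{R+1}}{\tau^*}=\Big(\frac{\tau_1}{\tau^*}\Big)^{(3/4)^R}=(N\epsilon^2B^2)^{-q}.$$

Setting $\tau_{R+1}=T$ gives the formula.

**(c)** Here $m\ge1$ and $\epsilon^2t\le1$ for $t\le T$. If $m\epsilon^2t\ge1$, then $\Delta(t)=1/(\epsilon\sqrt m\,t)$. Otherwise both $t'\Delta(t)$ and $t'/(\epsilon\sqrt m\,t)$ are at least $\sqrt{t'}$ for $t'\ge t$. Thus, up to constants,

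$$F(t,t')=\min\Big\{\sqrt{t'},\ \frac{t'}{\epsilon\sqrt N\,t}\Big\}.$$

For this function, the recursion gives $\tau_{R+1}=B^2(B\epsilon\sqrt N)^R$ whenever $B\epsilon\sqrt N\ge1$. The stated value solves $\tau_{R+1}=T$, and it satisfies $B\ge1$ and $B\epsilon\sqrt N\ge1$. ∎
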